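# Fastest Distributed Consensus Problem with a Given Number of Nonnegatively Weighted Links: The Ramanujan Bound for Every Average Degree $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Fastest Distributed Consensus problem when the topology is optimized together with the weights and only the number of links is prescribed. Link weights are symmetric and nonnegative, while self-weights may have either sign. For every fixed real $d\ge3$, we prove that a network with $n$ nodes and at most $dn/2$ links has second largest eigenvalue modulus at least $2\sqrt{d-1}/d-o(1)$. No regularity or girth is assumed. This proves the weighted Alon–Boppana conjecture of Batson, Spielman and Srivastava for all $d\ge3$. We also show that the bound is attained asymptotically only if $d$ is an integer and almost every node has exactly $d$ links, each of weight $1/d+o(1)$. Networks of fused stars show that the bound can fail below average degree three.

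**Keywords:** Fastest distributed consensus, Weight optimization, Topology design, Second largest eigenvalue modulus, Ramanujan graphs, Spectral sparsification

## I. INTRODUCTION

On a given network, the symmetric weights that make distributed averaging fastest solve a semidefinite program [1]. Jafarizadeh [2] solved this program for two fused stars, and stars with more types of branches were treated in [3]. The numerical part of [2] compares optimally weighted networks that have equal numbers of nodes and links. This points to the underlying design question: which topology and weights are fastest for a given number of links?

For regular networks with equal weights, the Alon–Boppana theorem [4] shows that Ramanujan graphs are asymptotically optimal, and they have been proposed as consensus topologies for that reason [5, 6]. The theorem does not exclude an irregular network that does better with unequal weights. Batson, Spielman and Srivastava [7, Section 4] conjectured that the Ramanujan bound on the Laplacian eigenvalue ratio holds for all weighted graphs of average degree $d$.

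Srivastava and Trevisan [8] proved the conjecture to leading order as $d\to\infty$, assuming large girth. Chen, Shi and Trevisan [9] obtained the leading order for doubly stochastic matrices and for graphs with few short odd cycles. They record the general leading-order statement as their Conjecture 1. Polyanskii and Sadykov [10] treated graphs whose weighted degrees are all equal, and Ma, Tang, Wang and Zheng [11] studied the unweighted form of the conjecture. The analogous statement for the normalized Laplacian is false [12].

Here we prove the conjecture, with its exact constant, for every real $d\ge3$ and all nonnegative link weights. We also determine the degrees and weights of the networks that attain the bound.

As in [8], we test both ends of the spectrum, using one positive vector and one oscillating vector. The main obstacle is that odd cycles disrupt the oscillation. For $d\ge12.4$ we replace alternating signs by a complex phase proportional to a distance, and localize by counting non-backtracking paths, as in [13]. For $3\le d\le12.4$ we take the signs from a shortest-path tree whose lengths are adapted to the weights. This second argument adapts the paired-comparison equations of Zermelo [14] and the Green function equations on trees [15].

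Section II fixes notation. Section III states and proves the main results. Section IV gives examples below degree three, and Section V concludes the paper. Three elementary lemmas are proved in the appendices.

## II. PRELIMINARIES

*A. Distributed Consensus*

Consider the iteration $x(t+1)=Wx(t)$ on $n$ nodes. We call $W$ *admissible* if
$$W=W^T,\qquad W\mathbf 1=\mathbf 1,\qquad \|W\|\le1,\qquad W_{uv}\ge0\quad(u\ne v).$$
The links of the network $\mathcal G$ are the pairs $e=\{u,v\}$ with $w_e=W_{uv}>0$. The degree $d_v$ is the number of links at $v$. Every row of $W$ has Euclidean norm at most one, and the link weights at a node sum to $1-W_{vv}\le2$.

The convergence factor is the Second Largest Eigenvalue Modulus, $SLEM=\|W-\mathbf 1\mathbf 1^T/n\|$. Let $L$ be the Laplacian of a connected weighted graph, with eigenvalues $0<\mu_2\le\dots\le\mu_n$. Then $W=I-2L/(\mu_2+\mu_n)$ is admissible, and
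$$SLEM=\frac{\mu_n-\mu_2}{\mu_n+\mu_2}.\tag{1}$$

*B. The Ramanujan Bound*

Throughout, $d\ge3$ is a fixed real number, and constants may depend on it. Put
$$q=d-1,\qquad s=s(d)=\frac{2\sqrt q}{d},\qquad t_0=e^{-\xi_0}=q^{-1/2},\qquad z_0=\frac{d-2}{2}.$$
By Friedman's theorem [16], for each integer $d\ge3$ there are arbitrarily large $d$-regular graphs whose adjacency eigenvalues, apart from the simple eigenvalue $d$, have modulus at most $2\sqrt q+o(1)$. With weights $1/d$ they have $SLEM\le s+o(1)$.

We use the functions
$$f(t)=2t-s(1+t^2)=\frac{1-s^2-(1-st)^2}{s},\tag{2}$$
$$\ell(z)=1-s^2+\gamma(z-z_0),\qquad \gamma=\frac{4(q-1)}{q(q+1)^2}.\tag{3}$$
The line $\ell$ is the tangent to $(1-s(1+2z)^{-1/2})^2$ at $z_0$. It satisfies $\ell(0)=(1-s^2)(1-2/q)\ge0$.

*C. Localized Test Vectors*

Let $E$ be obtained from $W$ by replacing each eigenvalue $\lambda_i$ by $(|\lambda_i|-s)_+$. Then
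$$0\preceq E\preceq I,\qquad sI\pm W+E\succeq0.\tag{4}$$
Splitting a vector $F$ into its parts inside and outside a node set $\mathcal N$ gives
$$F^*EF\le2\|F\|^2\sum_{v\in\mathcal N}E_{vv}+2\sum_{v\notin\mathcal N}|F(v)|^2.\tag{5}$$

## III. FASTEST NETWORKS WITH A GIVEN NUMBER OF LINKS

*A. Main Results*

**Theorem 1.** *Fix a real $d\ge3$. Consider a sequence of admissible matrices with $n\to\infty$, with at most $(d+o(1))n/2$ links, and with*
$$\operatorname{Tr}E=\sum_i(|\lambda_i|-s(d))_+=o(n).\tag{6}$$
*Then $d$ is an integer, and all but $o(n)$ nodes have exactly $d$ links, each of weight $1/d+o(1)$.*

Condition (6) holds whenever $SLEM\le s(d)+o(1)$.

**Corollary 1.** *Let $d\ge3$ and $s'<s(d)$. There is $c>0$ such that, for large $n$, every admissible matrix with at most $dn/2$ links has at least $cn$ eigenvalues of modulus greater than $s'$. In particular, $SLEM\ge s(d)-o(1)$, and every connected graph with at most $dn/2$ positively weighted edges satisfies*
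$$\frac{\mu_n}{\mu_2}\ge\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}-o(1).\tag{7}$$
*These two bounds are asymptotically attained if and only if $d$ is an integer.*

*Proof.* Choose a non-integer $d'>d$ with $s(d')>s'$. If the first claim failed, some sequence would satisfy the hypotheses of Theorem 1 for $d'$, which is impossible. The remaining claims follow from (1), Theorem 1 and Friedman's theorem. ∎

For the rest of this section we assume the hypotheses of Theorem 1. Subsections B and C determine the degrees, and subsection D determines the weights.

*B. Determination of Degrees for $d\ge12.4$*

The construction that follows, and Lemma 1, are valid for every $d\ge3$.

Let $\mathcal V'$ be a set of nodes with degrees between $2$ and a constant $B$. Fix $\varepsilon,\beta>0$. Give each link $e=\{u,v\}$ inside $\mathcal V'$ the length $\xi_e+\varepsilon$, where
$$\xi_e=\tfrac14\log\big((d_u-1)(d_v-1)\big).$$
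All other links have infinite length. With the resulting distance, define unit vectors $X_v,Y_v$, indexed by the nodes $o$:
$$N_v^2=\sum_oe^{-2\operatorname{dist}(o,v)},\qquad X_v(o)=\frac{e^{-\operatorname{dist}(o,v)}}{N_v},\qquad Y_v(o)=\frac{e^{-(1+i\beta)\operatorname{dist}(o,v)}}{N_v}.$$
Choose numbers $t_v\in[-1,1)$, with $t_v=-1$ outside $\mathcal V'$. The test vectors are
$$x_o(v)=(1+t_v)X_v(o),\qquad y_o(v)=(1-t_v)Y_v(o).$$
For a link $e=\{u,v\}$ put
$$U_e=\frac{(1+t_u)(1+t_v)}{(1-t_u)(1-t_v)},$$
$$\Gamma_e=(1-t_u)(1-t_v)\Big[1-\operatorname{Re}\langle Y_u,Y_v\rangle-U_e\big(1-\langle X_u,X_v\rangle\big)\Big].$$
If $e$ is not inside $\mathcal V'$, then $U_e=0$ and $\Gamma_e\ge0$.

Finally, let $A(\xi)=\sin(\beta\xi/2)/\sinh(\xi/2)$ for $0\le\xi\le2\pi/\beta$, and $A(\xi)=0$ beyond. This function is continuous and nonincreasing. Put $\Lambda=1+A^2$.

**Lemma 1.** *We have $\sum_o(x_o^TEx_o+y_o^*Ey_o)=o(n)$ and*
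$$\sum_o\Big[x_o^T(sI-W+E)x_o+y_o^*(sI+W+E)y_o\Big]+2\sum_vf(t_v)+2\sum_ew_e\Gamma_e=o(n).\tag{8}$$
*For a link inside $\mathcal V'$, with $\Lambda=\Lambda(\xi_e+\varepsilon)$,*
$$1-\operatorname{Re}\langle Y_u,Y_v\rangle\ge\Lambda\big(1-\langle X_u,X_v\rangle\big)+(\Lambda-1)\frac{(N_u-N_v)^2}{2N_uN_v}.\tag{9}$$

*Proof.* In $e^{-2\,\mathrm{length}}$ of a path, each interior node $v$ contributes a factor $1/(d_v-1)$, and it offers at most $d_v-1$ continuations. The sum of $e^{-2\,\mathrm{length}}$ over paths of $j$ links from $o$ is therefore at most $Be^{-2\varepsilon j}$.

Since $N_v\ge1$, the vectors $x_o,y_o$ have bounded norm, and their squared mass beyond $R$ finite-length links from $o$ is $O(e^{-2\varepsilon R})$. Applying (5) and summing over $o$ gives the bound $O(B^{R+1}\operatorname{Tr}E+ne^{-2\varepsilon R})$. As $R$ is arbitrary, the first claim follows.

Substituting $W_{vv}=1-\sum_{e\ni v}w_e$ shows that the left side of (8) equals $\sum_o(x_o^TEx_o+y_o^*Ey_o)$.

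For $|\eta|\le\xi_e+\varepsilon$, monotonicity of $A$ gives
$$\Lambda-\cos\beta\eta\ge(\Lambda-1)\cosh\eta.$$
Take $\eta=\operatorname{dist}(o,u)-\operatorname{dist}(o,v)$, multiply by $X_u(o)X_v(o)$, and sum over the nodes $o$ at finite distance. The right side becomes $(\Lambda-1)(N_u^2+N_v^2)/(2N_uN_v)$, which proves (9). ∎

For $\xi\ge0$ define
$$\tau(\xi)=\max\left\{-1,\ \frac{1-\sqrt{\ell((e^{2\xi}-1)/2)}}{s}\right\},\qquad U(\xi)=\frac{1+\tau(\xi)}{1-\tau(\xi)}.$$
The next lemma is proved in Appendix A.

**Lemma 2.** *Let $d\ge12.4$ and $\beta=\pi/\xi_0$. Then $\tau<1/2$, and*
$$U(\xi)U(\xi')\le\Lambda\big((\xi+\xi')/2\big)\qquad(\xi,\xi'\ge0),$$
*with equality only when $\xi=\xi'=\xi_0$.*

Now let $d\ge12.4$ and $\beta=\pi/\xi_0$. By the Cauchy–Schwarz inequality,
$$\frac1{d_v+1}\le(W^2)_{vv}\le s^2+2E_{vv}.$$
Since $s^2<0.3$, only $o(n)$ nodes have degree at most two.

Choose $B$ so that $\ell((D-2)/2)\ge5$ for $D>B$, and let $\mathcal V'=\{v:3\le d_v\le B\}$. On $\mathcal V'$ take $t_v=\tau(\frac12\log(d_v-1))$, increased by a small positive constant when $d_v\ne d$. Only finitely many pairs of degrees occur in $\mathcal V'$. By Lemma 2, the constant can therefore be chosen so that $U_e\le\Lambda(\xi_e)$ for all links inside $\mathcal V'$.

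By (9), the negative part of $\Gamma_e$ tends to zero uniformly as $\varepsilon\to0$. Since $\sum_ew_e\le n$, (4) and (8) give $\sum_vf(t_v)\le o(n)$. By (2), (3) and the bound on the number of links,
$$\sum_v\Big[\ell\big((d_v-2)/2\big)-(1-st_v)^2\Big]\le o(n).$$
The summand is zero when $d_v=d$ and bounded when $d_v\le2$. In every other case it exceeds a positive constant. Hence all but $o(n)$ nodes have degree $d$.

*C. Determination of Degrees for $3\le d\le12.4$*

Fix $B$. Let $\mathcal S$ consist of the nodes with $d_v>B$ or $E_{vv}>(\operatorname{Tr}E/n)^{1/2}$, so that $|\mathcal S|\le dn/B+o(n)$. Let $\mathcal G'$ be the graph induced on the other nodes. Sums in this subsection run over $\mathcal G'$.

In each component of $\mathcal G'$ that has more links than nodes, repeatedly delete leaves. The union of what remains of these components is the *core*. All other nodes and links of $\mathcal G'$ are called *outer*.

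**Lemma 3.** *There are positive numbers $z_v$ on the core such that, summing over core neighbors,*
$$1+z_v=\sum_{u\sim v}\frac{z_u}{z_u+z_v}.\tag{10}$$
*If $z_u\le1/24$, then at most two core neighbors $v$ of $u$ have $z_v>z_u$, and each has $z_v\le2z_u$.*

*Proof.* Let $d'_v\ge2$ be the degree in the core. Equations (10) are the stationarity conditions of
$$\sum_{\{u,v\}}\log(z_u+z_v)-\sum_v(d'_v-1)\log z_v+\sum_vz_v,$$
with all sums over the core. This function is at least
$$\tfrac12\sum_{\{u,v\}}|\log z_u-\log z_v|+\sum_v\big[z_v-(d'_v/2-1)\log z_v\big].$$
Each component has a node with $d'_v\ge3$. The lower bound is thus coercive in $\log z$, and a minimizer exists.

Let $z_u\le1/24$. Each neighbor with larger $z$ contributes more than $1/2$ to (10), so there are at most two of them.

Suppose that a neighbor $v$ has $z_v>2z_u$. Continue $u_2=v$, $u_3=u$ to an infinite non-backtracking walk in the core, and put $\pi_j=z_{u_j}/(z_{u_j}+z_{u_{j-1}})$. Equation (10) gives $\pi_{j+1}\le\pi_j+z_{u_j}$. Induction from $j=3$ yields
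$$\pi_j<\frac{j-1}{2j},\qquad z_{u_j}\le\frac1{2j(j+1)}.$$
So $z$ decreases strictly along the walk, which is impossible in a finite graph. ∎

Put $z_v=0$ on outer nodes. Summing (10) shows that $\sum_vz_v$ is the number of core links minus the number of core nodes. This is at most the cycle rank of $\mathcal G$. Each component of $\mathcal G$ contributes an eigenvalue $1$, so by (6) there are $o(n)$ components. Therefore
$$\sum_vz_v\le z_0n+o(n).\tag{11}$$

We next give each endpoint of a link a *share*. For a core link $e=\{u,v\}$ put
$$\kappa_{v,e}=\frac{z_u}{(1+z_v)(z_u+z_v)}.$$
Orient the outer links so that core nodes have no outgoing link and outer nodes have at most one. Give the tail share $1$ and the head share $0$. Then $\sum_{e\ni v}\kappa_{v,e}\le1$ at every node.

Let $\phi(t)=t(1-t)^2/(1+t^2)$. On $[0,1]$ it increases up to the root $t_c\approx0.2956$ of $t^3+t^2+3t=1$, and then decreases. Define
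$$\chi(t)=\frac{2t}{(1-t)^2}\,\phi(\max\{t,t_c\}),\qquad \chi(1)=1,$$
and let $t(z)$ solve $\chi(t)=1/(1+z)$. For $z\le z_c=(t_c^{-2}-1)/2$ we have $t(z)=(1+2z)^{-1/2}$. Note that $z_0\le5.2<z_c$.

Assign a pair $(a_v,b_v)$ to each node as follows.

- A core node has $b_v=a_vt(z_v)$. Here $a_v=1$, except that $a_v=1+\alpha$ with $\alpha=1/40$ when $d<3.1$ and $z_v\le1/24$.
- An outer node has $(a_v,b_v)=(a/s,a)$. Here $a$ is the value $a_u$ at the core node $u$ where its tree is attached, and $a=1$ if there is no such node.

Put
$$f_v=2a_vb_v-s(a_v^2+b_v^2),\qquad \Delta_v=s(a_v^2+b_v^2)-2a_vb_vW_{vv},$$
$$w_e^+=w_e(a_ua_v+b_ub_v),\quad w_e^-=w_e(a_ub_v+a_vb_u),\quad w_e^0=w_e(a_ub_u+a_vb_v).$$
The links meeting $\mathcal S$ have total weight at most $2|\mathcal S|$, so
$$\sum_v\Delta_v=-\sum_vf_v+2\sum_ew_e^0+O(|\mathcal S|).\tag{12}$$

Set $\theta_e=1$ on the outer links that meet the core. These links are bridges. On all other links set $\theta_e=w_e^-/w_e^+\le1$. Every outer link then satisfies $\theta_ew_e^+=w_e^0$.

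The next two lemmas are proved in Appendix B.

**Lemma 4.** *For each link $e=\{u,v\}$ there are continuous functions $r\in(0,1]$ and $p\ge0$ of $\omega>0$, with $p$ nondecreasing and $r(0+)=0$, such that*
$$(1+r^2)p\le\min\{2\omega r-r^2,\ 2\theta_e\omega r\},\tag{13}$$
$$(\kappa_{u,e}+p)(\kappa_{v,e}+p)\ge\theta_e^2\omega^2.\tag{14}$$

**Lemma 5.** *The function $h(z)=\ell(z)-(1-st(z))^2$ is positive for $z>z_0$, and*
$$s\Big[\sum_vf_v-2\sum_e(w_e^0-\theta_ew_e^+)\Big]\ge\gamma\sum_v(z_0-z_v)+\sum_{z_v>z_0}h(z_v).\tag{15}$$

Given positive numbers $g_v$, evaluate the functions of Lemma 4 at $\omega_e=w_e^+/(g_ug_v)$ to obtain $r_e$ and $p_e$. Put
$$H_v(g)=g_v^2\Big(1+\sum_{e\ni v}p_e\Big)-\Delta_v.$$

**Lemma 6.** *For fixed $B$ and $\eta>0$, and all large $n$, there is a positive $g$ with $H_v(g)\le\eta$ for every $v$.*

*Proof.* Suppose that for every $g$ some node has $H_v(g)>\eta$. We construct a localized vector that contradicts (4).

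*Step 1: the test vectors.* For a root $o$, define
$$\Phi(v)=g_o\max_{\text{paths }o\to v}\ \prod_er_e,\qquad F_o(v)=\frac{\Phi(v)}{g_v},\qquad T_o=\|F_o\|^2.$$
Paths lie in $\mathcal G'$, and $F_o$ vanishes off the component of $o$. Note that $F_o(o)=1$.

Choose a shortest-path tree from $o$ for the lengths $-\log r_e$, and let $\sigma_v=(-1)^{\operatorname{depth}(v)}$. Put $x(v)=(a_v+b_v)F_o(v)$ and $y(v)=\sigma_v(a_v-b_v)F_o(v)$. Then
$$Q_o:=\tfrac12\big[x^T(sI-W)x+y^T(sI+W)y\big]=\sum_v\Delta_vF_o(v)^2-2\sum_ew_e^{\pm}F_o(u)F_o(v),$$
where $w_e^+$ is used if $\sigma_u\ne\sigma_v$ and $w_e^-$ otherwise.

On a tree link with child $v$, we have $\Phi(v)=r_e\Phi(u)$. The first bound in (13) gives
$$\Phi(v)^2+p_e\big(\Phi(u)^2+\Phi(v)^2\big)\le2w_e^+F_o(u)F_o(v).$$
Any other link of the component lies on a cycle, so $\theta_ew_e^+=w_e^-$. Its ratio $\Phi(v)/\Phi(u)$ lies in $[r_e,1/r_e]$. The second bound in (13) gives
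$$p_e\big(\Phi(u)^2+\Phi(v)^2\big)\le2w_e^-F_o(u)F_o(v).$$
Since $w_e^-\le w_e^+$, this covers both sign patterns. Summing over the links,
$$Q_o\le g_o^2-\sum_vH_v(g)F_o(v)^2.\tag{16}$$

*Step 2: the choice of $g$ and $o$.* The $\Delta_v$ are bounded. Choose a constant $K>1$ with $\Delta_v-\eta(K-1)\le-\eta K/2$ for all $v$. Minimize $\sum_vg_v$ over positive $g$ subject to
$$g_v^2\ge\eta/2,\qquad H_v(g)\ge\eta,\qquad T_v\le K\qquad\text{for all }v.$$
The feasible set is closed and contains all large constant vectors, so a minimizer exists.

At the minimizer, some node $v$ has $H_v>\eta$. Decreasing $g_v$ does not decrease any other $H_u$. Minimality therefore forces either $g_v^2=\eta/2$ or $T_o=K$ for some $o$. In the first case take $o=v$. In the second case use $g_o^2-H_o\le\Delta_o$. In both cases (16) gives
$$Q_o\le-\eta T_o/2.\tag{17}$$

*Step 3: localization.* Let $M_j$ be the sum of $F_o(v)^2$ over nodes of depth at least $j$. If $v$ descends from $u$, then $F_o(v)\le F_o(u)F_u(v)$. Since $T_u\le K$, it follows that $M_j\le K(M_j-M_{j+1})$. Hence $M_j\le(1-1/K)^jT_o$.

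Apply (4) and (5), taking $\mathcal N$ to be the nodes of depth below $R$:
$$Q_o\ge-O\Big(B^R(\operatorname{Tr}E/n)^{1/2}+(1-1/K)^R\Big)T_o.$$
For $R$ large and then $n$ large, this contradicts (17). ∎

Take $g$ from Lemma 6. The shares at a node sum to at most one, so (14) and the inequality of arithmetic and geometric means give
$$\eta n\ge\sum_vH_v\ge\sum_e\big[(\kappa_{u,e}+p_e)g_u^2+(\kappa_{v,e}+p_e)g_v^2\big]-\sum_v\Delta_v\ge2\sum_e\theta_ew_e^+-\sum_v\Delta_v.$$
Let $\eta\to0$ and $B\to\infty$ sufficiently slowly with $n$. By (12) and (15),
$$\gamma\sum_v(z_0-z_v)+\sum_{z_v>z_0}h(z_v)\le o(n).$$
By (11), both terms are $o(n)$. The function $h$ is continuous, positive beyond $z_0$, and grows linearly. Thus $\sum_v(z_v-z_0)_+=o(n)$, and consequently $\sum_v|z_v-z_0|=o(n)$.

The core therefore has $n-o(n)$ nodes and $dn/2-o(n)$ links. In particular, only $o(n)$ links of $\mathcal G$ meet nodes of degree above $B$. This holds however slowly $B$ grows, so every set of $o(n)$ nodes meets only $o(n)$ links.

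It follows that, for all but $o(n)$ nodes $v$, both $v$ and all its neighbors lie in the core and have $z=z_0+o(1)$. At such a node (10) reads $d/2+o(1)=d_v(1/2+o(1))$. Hence $d$ is an integer and $d_v=d$.

*D. Determination of Optimal Weights*

Now let $d\ge3$ be arbitrary, and let $\mathcal V'$ be the set of nodes of degree $d$. By the preceding subsections, all but $o(n)$ nodes and links lie inside $\mathcal V'$.

For any $\delta_n\to0$, only $o(n)$ links inside $\mathcal V'$ have weight below $\delta_n$. Indeed, moving these weights to the diagonal preserves admissibility and changes $W$ by $o(1)$ in norm. The new matrices satisfy (6), so almost all their degrees must still equal $d$.

Apply Lemma 1 with $t_v=t_0$ on $\mathcal V'$ and $\beta=\pi/(\xi_0+\varepsilon)$, and let $\varepsilon\to0$ slowly. Here $f(t_0)=0$, and inside $\mathcal V'$ we have $\Lambda(\xi_e+\varepsilon)\to U_e=\coth^2(\xi_0/2)>1$. By (4), (8) and (9),
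$$\sum_o\big(\|(sI-W)x_o\|^2+\|(sI+W)y_o\|^2\big)=o(n),\tag{18}$$
and $N_u/N_v=1+o(1)$ on all but $o(n)$ links.

Consider a node $v$ whose links all lie inside $\mathcal V'$ and have this last property, and whose contribution to (18) is $o(1)$. This excludes only $o(n)$ nodes. Choose $o$ at random with probability $X_v(o)^2$. Let $w^{<},w^{=},w^{>}$ be the total weights from $v$ to neighbors that are closer to $o$, equally far, and farther, respectively.

Since $Y_u(o)$ equals $X_u(o)$ with a sign that alternates with the graph distance from $o$, (18) gives
$$s-\big(w^{<}/t_0+t_0w^{>}\big)\pm(W_{vv}+w^{=})\to0$$
in probability, for both signs. The row sum is one, so $w^{<}\to t_0^2/(1+t_0^2)=1/d$ in probability.

Let $\pi_u$ be the probability that the neighbor $u$ is closer to $o$. Then
$$1+o(1)=N_u^2/N_v^2\ge q\pi_u+(1-\pi_u)/q-o(1),$$
so $\pi_u\le1/d+o(1)$. The union of these $d$ events has probability $1-o(1)$. Hence each neighbor $u$ is the only closer one with probability $1/d+o(1)$. On that event $w^{<}=W_{uv}$, and therefore $W_{uv}=1/d+o(1)$. This completes the proof of Theorem 1. ∎

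## IV. COMPARISON WITH FUSED STAR NETWORKS

The following examples show that some lower restriction on $d$ is necessary.

Take a $D$-regular graph from Friedman's theorem, and make each node the center of a star with $M-1\ge1$ leaves. The average degree is $d=2+(D-2)/M$. Put
$$t=(D-1)^{-1/2},\qquad \sigma=\frac{t+\sqrt{M(M-1+t^2)}}{M+t^2}.$$
Give the leaf links weight $a=(1-\sigma t)/M$, and the other links weight $w=(1-\sigma t)/(D-2)$.

The eigenvalues of $I-W$ other than $a$ are the solutions $y$ of
$$y+\frac{(M-1)ay}{a-y}=w\mu,$$
where $\mu$ runs over the Laplacian eigenvalues of the regular graph. For $\mu=0$ the solutions are $0$ and $1-\sigma t$. The left side increases on each side of its pole $a\in(1-\sigma,1+\sigma)$. At $y=1\pm\sigma$ it equals $w(D\pm2\sqrt{D-1})$. Hence $SLEM\le\sigma+o(1)$. Table 1 compares this with the Ramanujan formula.

| $D,\ M$ | $d$ | Fused stars, $\sigma$ | $2\sqrt{d-1}/d$ |
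|---|---|---|---|
| 4, 3 | 8/3 | 0.96693 | 0.96825 |
| 3, 2 | 5/2 | 0.97566 | 0.97980 |
| 4, 10 | 11/5 | 0.99080 | 0.99586 |

Table 1. Fused star networks that beat the Ramanujan formula below average degree three.

## V. CONCLUSION

For symmetric nonnegative link weights and every integer $d\ge3$, the fastest large networks with $dn/2$ links have convergence factor $2\sqrt{d-1}/d+o(1)$. Apart from a vanishing fraction of nodes, they are regular and have asymptotically equal weights. For non-integer $d>3$ the same expression is a strict lower bound.

The exact optimum for non-integer $d$ is not determined here. The proof also does not cover negative link weights, which the general formulation in [1, 2] allows.

## APPENDIX A

### PROOF OF LEMMA 2

Here $q\ge11.4$, so $t_0<0.297$ and $b:=t_0/(1-t_0)<0.421$. Where $\tau>-1$, write $\tau=t_0(1+\zeta)$ and $\rho=e^{2(\xi-\xi_0)}$. The definition of $\tau$ becomes
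$$\rho=1-2\zeta+\frac{2\zeta^2}{q-1}\le1-2\zeta+\frac{\zeta^2}{5}.\tag{A-1}$$
Since $\rho\ge1/q$, we have $\zeta<1/2$ and $\tau<0.45$. If $\tau\ge0$, then $\rho\le3.2$, so $\xi<2\xi_0$.

*Reduction to $\xi=\xi'$.* Put $m=1-2\zeta/(q-1)>0.9$. Then $-(\log U)'=2t_0\rho/(m(1-\tau^2))$. The logarithmic derivative of this expression is
$$2-\frac{2\rho}{q-3+2\rho}-\frac{2\tau t_0\rho}{m(1-\tau^2)}.$$
It is clearly positive for $\tau\le0$. For $\tau>0$ the subtracted terms are below $0.44$ and $1.2$. Thus $\log U$ is strictly concave where $U>0$.

It remains to prove $U(\xi)^2\le\Lambda(\xi)$, with equality only at $\xi_0$. This is immediate when $\tau<0$. For $\tau\ge0$ it is equivalent to
$$\frac{\sqrt{1+\zeta}}{1-b\zeta}\le\frac{A(\xi)}{A(\xi_0)}.\tag{A-2}$$

*The right side of (A-2).* On $[0,2\xi_0]$,
$$A(\xi)=\beta\prod_{j\ge1}\Big(1-\frac{\xi^2}{4j^2\xi_0^2}\Big)\Big(1+\frac{\xi^2}{4\pi^2j^2}\Big)^{-1}.$$
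Each factor is nonnegative, decreasing and convex in $\xi^2$, so $A$ is strictly convex in $\xi^2$. Put $x=-\log\rho\le\log q$. The tangent at $\xi_0^2$ gives
$$\frac{A(\xi)}{A(\xi_0)}\ge1+\Big(\frac12+b\Big)P(x),\qquad P(x)=\frac x2-\frac{x^2}{4\log q},$$
with equality only at $\xi_0$. Also $P(x)\ge x/2-0.103x^2$.

*The left side of (A-2).* With $c=1/(8+4\zeta)$ we have $\sqrt{1+\zeta}\le1+\zeta/2-c\zeta^2$. The left side is therefore at most $1+(\frac12+b)N$, where
$$N=\zeta+\frac{(b-c)\zeta^2}{1-b\zeta}.$$
We show that $N\le P(x)$.

The quadratic inequality $(0.021-0.2526\zeta)(8+4\zeta)\le1-\zeta$ holds for all real $\zeta$. It implies $(b-c)(1-\zeta)\le0.4(1-b\zeta)$. With (A-1), this gives
$$N\le\zeta+\frac{0.4\zeta^2}{1-\zeta}\le1-\sqrt\rho=1-e^{-x/2}.$$
The function $(x/2-1+e^{-x/2})/x^2$ is decreasing and exceeds $0.103$ at $x=1.2$. This settles $x\le1.2$.

For $x\ge1.2$ we have $0<\zeta<1/2$, $N\le1.204\zeta$ and $1-\rho\ge1.9\zeta$. Hence
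$$N\le\min\{0.634(1-e^{-x}),\ 0.602\}.$$
On $[1.2,2.4]$ the function $x/2-0.103x^2-0.634(1-e^{-x})$ is concave and positive at both ends. On $[2.4,\log q]$ we have $P(x)\ge P(2.4)>0.602$. ∎

## APPENDIX B

### PROOFS OF LEMMAS 4 AND 5

*Proof of Lemma 4.* Write $\theta=\theta_e$ and $\nu=\theta/(1-\theta)$. Let $r_0\in(0,1)$ solve $r_0/(1-r_0^2)=\omega$. The condition $2(1-\theta)\omega\le r_0$ is equivalent to $r_0^2\le2\theta-1$.

Define $r$ and $p$ on three consecutive ranges of $\omega$, and put $J=\theta^2\omega^2/(p(1+p))$. If $\theta=1$, only range I occurs.

| Range | $r$ | $p$ | $J$ |
|---|---|---|---|
| I: $2(1-\theta)\omega\le r_0$ | $r_0$ | $\dfrac{r^2}{1-r^2}$ | $\theta^2$ |
| II: $r_0\le2(1-\theta)\omega\le1$ | $2(1-\theta)\omega$ | $\dfrac{\nu r^2}{1+r^2}$ | $\dfrac{\nu(1+r^2)^2}{4(1+(1+\nu)r^2)}$ |
| III: $2(1-\theta)\omega\ge1$ | $1$ | $\theta\omega$ | $\dfrac{p}{1+p}$ |

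The definitions agree at the boundaries, $p$ increases from $0$ to $\infty$, and (13) follows by substitution. In range II we have $r^2\ge2\theta-1$, which is exactly the condition for $J$ to be nondecreasing there. So $J$ is nondecreasing throughout, and $J\le1$. This proves (14) for outer links.

For a core link put
$$c^2=\frac{z_uz_v}{(1+z_u)(1+z_v)},\qquad \operatorname{artanh}\bar t=\frac{\operatorname{artanh}t(z_u)+\operatorname{artanh}t(z_v)}2.$$
Then $\theta=2\bar t/(1+\bar t^2)$ and $\nu=2\bar t/(1-\bar t)^2$.

The function $-\log(1-\chi(\tanh y))$ equals $\log\cosh2y$ when $\tanh y\ge t_c$. Otherwise it equals $-\log(1-\phi(t_c)(e^{4y}-1)/2)$. Both pieces are convex, and they join with equal derivatives because $\phi'(t_c)=0$. Convexity gives $\chi(\bar t)\le1-c$.

We claim that
$$\theta\omega-p\le\chi(\bar t)/2\le(1-c)/2.\tag{B-1}$$

- In range I the left side is $(\theta r-r^2)/(1-r^2)\le\bar t^2/(1+\bar t^2)\le\chi(\bar t)/2$.
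- In range II it is $\nu\phi(r)/2$, which suffices if $\bar t\le t_c$. If $\bar t>t_c$, then $4\bar t-(1+\bar t^2)^2=(1-\bar t)(\bar t^3+\bar t^2+3\bar t-1)\ge0$. Hence $r^2\ge2\theta-1\ge\bar t^2$ and $\phi(r)\le\phi(\bar t)$.
- In range III it is zero.

Direct expansion gives
$$(\kappa_{u,e}+p)(\kappa_{v,e}+p)=(1-c^2)p(1+p)+c^2\Big(p-\frac1{z_u+z_v}\Big)^2.\tag{B-2}$$
Since $z$ is a convex function of $\log(z/(1+z))$, we have $1/(z_u+z_v)\le p_*:=(1-c)/(2c)$.

For $p\ge p_*$, replacing $1/(z_u+z_v)$ by $p_*$ bounds (B-2) below by $(p+(1-c)/2)^2$. Then (14) follows from (B-1).

For $p<p_*$, monotonicity of $J$ and (B-1) give
$$J\le\frac{(p_*+(1-c)/2)^2}{p_*(1+p_*)}=1-c^2.$$
Then (14) follows from the first term of (B-2). ∎

*Proof of Lemma 5.* We first determine the sign of $h$. On $[0,z_c]$,
$$h''=2st^5(3-4st),\qquad h(z_0)=h'(z_0)=0,\qquad st_0=2/d<3/4.$$
So $h$ is concave on an initial interval, which may be empty. On the rest of $[0,z_c]$ it is strictly convex and nonnegative.

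For $z\ge z_c$, use $t\le t_c$ as the variable. Then $z=(1-t)^2/(2\phi(t_c)t)-1$, and
$$\frac{d^2h}{dt^2}=\frac{\gamma}{\phi(t_c)t^3}-2s^2>0,$$
because $\gamma>0.02$ and $\phi(t_c)t_c^3<0.004$. At $t_c$ we have $h>0$ and $dh/dt<0$. Hence $h>0$ for all $z>z_0$.

The inequality $h(0)\ge0$ is equivalent to $2q^{3/2}\ge(\sqrt q+1)^2$, which holds for $q\ge2.1$. Thus $h\ge0$ everywhere when $d\ge3.1$.

When $3\le d<3.1$, we have $0.9349<s<0.9429$ and $\ell(1/24)\ge(1-s^2)/12$. The concave function $(1-s^2)/12-(1-s\sqrt{12/13})^2$ is positive at both ends of this range of $s$. So $h(1/24)>0$, and $h\ge0$ on $[1/24,\infty)$.

We now prove (15) node by node, using $1-s^2-\ell(z)=\gamma(z_0-z)$. An outer node has $sf_v\ge1-s^2\ge1-s^2-\ell(0)$. A core node with $a_v=1$ has $sf_v=1-s^2-\ell(z_v)+h(z_v)$, with $h(z_v)\ge0$.

Outer links contribute nothing to (15). On a core link,
$$w_e^0-\theta_ew_e^+=w_e(a_u-a_v)(b_u-b_v).$$
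This vanishes unless one end $u$ has $a_u=1+\alpha$ and the other has $a_v=1$. In that case charge the link to $u$.

By Lemma 3 and $|t'(z)|\le1$ on $[0,z_c]$, the charge is at most $w_e\alpha(\alpha+z_u)$. At most two links are charged to $u$. Their weights sum to at most $\sqrt2$, since each row of $W$ has norm at most one.

Put $\lambda=1-s\in(0.057,0.0651)$. For $z\le1/24$ we have $f(t(z))\ge2\lambda(1-z)-z^2$. It therefore suffices to show that, on $[0,1/24]$,
$$h(z)+s\alpha\Big[(2+\alpha)\big(2\lambda(1-z)-z^2\big)-2\sqrt2(\alpha+z)\Big]\ge0.$$
The left side is concave there. At $z=1/24$ both terms are positive. At $z=0$ it is at least $0.0233(4.05\lambda-0.071)-\lambda^2$, which is positive throughout the stated range of $\lambda$. ∎

## REFERENCES

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters* 53 (2004).

[2] S. Jafarizadeh, "Fastest distributed consensus problem on fusion of two star networks," arXiv:1003.3543.

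[3] S. Jafarizadeh and A. Jamalipour, "A solution to fastest distributed consensus problem for generic star & K-cored star networks," arXiv:1201.4480.

[4] A. Nilli, "On the second eigenvalue of a graph," *Discrete Math.* 91 (1991).

[5] S. Kar, S. Aldosari and J. M. F. Moura, "Topology for distributed inference on graphs," arXiv:cs/0606052.

[6] S. Kar and J. M. F. Moura, "Sensor networks with random links: topology design for distributed consensus," arXiv:0704.0954.

[7] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.* 41 (2012); arXiv:0808.0163.

[8] N. Srivastava and L. Trevisan, "An Alon-Boppana type bound for weighted graphs and lowerbounds for spectral sparsification," *Proc. SODA* (2018); arXiv:1707.06364.

[9] A. Chen, J. Shi and L. Trevisan, "Cut sparsification of the clique beyond the Ramanujan bound: a separation of cut versus spectral sparsification," arXiv:2008.05648.

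[10] A. Polyanskii and R. Sadykov, "Alon-Boppana-type bounds for weighted graphs," arXiv:2305.07560.

[11] J. Ma, Q. Tang, Y. Wang and Z. Zheng, "On Spielman's Laplacian eigenratio conjecture and related problems," arXiv:2604.17907.

[12] S. J. Young, "The weighted spectrum of the universal cover and an Alon–Boppana result for the normalized Laplacian," preprint (2011).

[13] S. Hoory, "A lower bound on the spectral radius of the universal cover of a graph," *J. Combin. Theory Ser. B* 93 (2005).

[14] E. Zermelo, "Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung," *Math. Z.* 29 (1929).

[15] K. Aomoto, "Point spectrum on a quasi homogeneous tree," *Pacific J. Math.* 147 (1991).

[16] J. Friedman, *A Proof of Alon's Second Eigenvalue Conjecture and Related Problems*, Mem. Amer. Math. Soc. 195 (2008).
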